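# A Graphical Formula for the Sample Complexity of Policy Evaluation after Node Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many trajectories of a factored system are needed to evaluate a policy for the system that remains after some nodes drop out. The transition kernels are unknown, and we assume only that a node's inputs change its transition probabilities by a bounded factor. For every dependency graph, the answer is governed by a width $W$ that is computable in polynomial time. Treat two nodes as having a hidden common cause whenever the variables shared by their kernels have at least $w$ joint states. Then $W$ is the largest $w$ at which the post-dropout value is not identifiable. For a fixed graph and accuracy, $O(W)$ trajectories give a confidence interval, even when no kernel can be learned. If a small constant fraction of the trajectories may be corrupted, $\Omega(W)$ are necessary. With clean data, $\Omega(\sqrt W)$ are necessary, and a second graphical condition raises the exponent arbitrarily close to one. For $N$ fully connected agents with $q$ states each, $W$ equals $q$ or $q^{N-1}$, depending on how the dropped agent is averaged out.

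## I. Introduction

The state space of a multi-agent system grows exponentially with the number of agents. Factored Markov decision processes (MDPs) describe such a system by one transition table per agent. Standard guarantees for evaluating policies from logged data learn these tables, so their cost grows with the number of joint states of an agent's inputs [3], [4]. When every agent observes every other, this is the size of the whole state space.

Fiscko, Kar and Sinopoli [1], [2] considered a controller that must evaluate policies for a system it has never observed, namely the one left after an agent drops out. They sought a confidence interval built from pre-dropout trajectories, without learning the tables. Their argument exchanges marginalization with the dynamics, and Section III-A shows that this exchange can fail. It therefore remains to decide when their goal is achievable, and at what cost.

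Dropout is an intervention in a causal network. With unlimited data and hidden variables, the identifiable interventions have a complete graphical description [5]–[8]. With finite data, sharp results are known for adjustment by one confounder with $q$ states: order $q/\log q$ samples are necessary [9] and sufficient [10]. For general graphs, the available upper bounds scale with the joint states of an adjustment set [11], or of a confounded component and its parents [12], [13]. We know of no published result that determines the dependence on the state-space sizes graph by graph.

The goal of this paper is to give such a result under a bounded-influence assumption. Although every variable is observed, the answer is expressed by the identification theory for hidden variables. Let $n^*$ be the number of on-policy trajectories needed for error $\epsilon$ with probability $2/3$, when a fraction $\eta$ may be corrupted. For every graph with $d$ nodes, every small enough $\epsilon$, and $0\le\eta\le(\epsilon/2C)^\kappa$, we prove

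$$c\,\max\{\sqrt W,\ \eta W\}\ \le\ n^*\ \le\ (2C/\epsilon)^{\kappa}\,W. \tag{1}$$

Here $C$ is the influence bound, $\kappa=\kappa(d)$ and $c=c(d,C)>0$. The state-space sizes enter only through $W$.

Several ingredients come from earlier work. The factorization into components is due to Tian and Pearl [5], and hedges and their parity examples to Shpitser and Pearl [6]. Robins and Ritov [14] showed that a rich observed covariate can act like a hidden one. We also use repeated Cauchy–Schwarz as in [15], the boosting argument of [16], and an independence argument modeled on [17]. The main new step shows that kernels can be divided out of a joint law without being learned.

Section II sets up the problem, and Section III defines the width and the estimator. Section IV proves the upper and lower bounds. Section V gives examples, including an explicit infinite-horizon bound for the model of [1].

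## II. Problem Setup

### A. Preliminaries

Let $G$ be a known directed acyclic graph on a set $V$ of $d$ nodes. Node $v$ has a finite state space $S_v$, parents $\mathrm{pa}(v)$, and *scope* $F_v=\{v\}\cup\mathrm{pa}(v)$. For $T\subseteq V$ write $S_T=\prod_{v\in T}S_v$. The pre-dropout law is

$$P(s)=\prod_{v\in V}P_v(s_v\mid s_{\mathrm{pa}(v)}).$$

A childless *reward node* $y$ takes values in $\{\pm1\}$. All other nodes have at least four states, which matters only for the lower bounds.

**Assumption 1.** For a known $C>1$, every kernel satisfies $P_v(x\mid s_{\mathrm{pa}(v)})\le C\,P_v(x\mid s'_{\mathrm{pa}(v)})$ for all $x,s,s'$.

The kernels are otherwise arbitrary, and individual states may be arbitrarily rare.

A factored MDP with a fixed initial state, a finite horizon and a factored target policy has this form. There is a node $(i,t)$ for agent $i$ at time $t\ge1$, and its kernel is the agent's transition averaged over its action. A bounded reward at a given time is represented by a simulated node $y$ whose conditional mean is proportional to that reward. The value of the policy is a discounted sum of such means.

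### B. Dropout

A set $Z\subseteq V\setminus\{y\}$ is dropped. For the loss of agent $N$, it consists of the nodes $(N,t)$. Each $z\in Z$ is averaged out under a law $\mu_z$.

**Assumption 2.** For every $z\in Z$ and all $x,s$, we have $\mu_z(x)\le C\,P_z(x\mid s_{\mathrm{pa}(z)})$.

A pair $(P,\mu)$ satisfying both assumptions is *admissible*. In [1], $\mu_z$ is the agent's stationary marginal. Both assumptions then hold if the agents' transitions have bounded ratios across states and actions.

There are two ways to average.

**Dropout Option 1: Shared.** One independent draw from $\mu_z$ is read by all children of $z$. This is equation (3) of [1].

**Dropout Option 2: Private.** Each child of $z$ reads its own independent draw from $\mu_z$. This is equation (2) of [1].

These options differ: two children that imitate $z$ are correlated under the first and independent under the second. We call the draws *copies* of $z$. The quantity to be estimated is $U=\mathbb E^-[s_y]$, where $\mathbb E^-$ denotes post-dropout expectation.

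Let $V^*$ be the set of nodes with a directed path to $y$ that avoids $Z$, including $y$ itself. Let $Z^*$ be the set of dropped nodes with a child in $V^*$. Only the kernels in $V^*$ and the laws $\mu_z$ for $z\in Z^*$ enter $U$.

### C. Dataset

**Assumption 3.** The data are $n\ge1$ i.i.d. records $(s,\rho)$ with $0\le\rho\le B$ and $\mathbb E[\rho f(s)]=\mathbb E_P f$ for every $f$. An adversary who sees the data may replace at most $\eta n$ records, keeping the weights in $[0,B]$. The controller also holds estimates with $\|\hat\mu_z-\mu_z\|_1\le\delta_\mu$ for $z\in Z^*$.

The weight $\rho$ is the importance ratio of the target policy to the known behavior policy, as in [1]. Clean data means $\eta=0$. In (1) and in all lower bounds, $\rho\equiv1$ and $\mu$ is known.

## III. Method

### A. Limitations of Marginalizing the Value Function

Lemma 1 of [1] states that the post-dropout value is the pre-dropout value averaged over the dropped agent's initial state. Consider three agents with states $\pm1$ and no actions, where for some $\theta\in(0,1)$,

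$$\mathbb E[s_1'\mid s]=\theta s_2s_3,\qquad \mathbb E[s_2'\mid s]=\mathbb E[s_3'\mid s]=\theta s_3 .$$

The reward is the state of agent 1. Before dropout, its mean is $\theta^3$ at every time $t\ge2$, from every initial state. Agent 3 has a uniform stationary marginal, so after it drops out the mean reward is zero at every time $t\ge1$, under either option. The two values differ by $\gamma\theta^3/(1-\gamma)$, where $\gamma$ is the discount factor. An estimator must therefore account for the correlations that dropout destroys.

### B. The Dropout Width

Fix an integer *level* $w\ge3$. Distinct nodes $v,v'$ are *linked* if $|S_{F_v\cap F_{v'}}|\ge w$. Under Option 1 every link *survives* dropout. Under Option 2 a link survives if $|S_{(F_v\cap F_{v'})\setminus Z}|\ge w$.

Connectivity of node sets refers to links, while parents and children refer to $G$. The *districts* are the components of $V^*$ under surviving links.

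A *hedge* for a connected set $X$ is a connected set $J\supsetneq X$ in which every node of $J\setminus X$ has a child in $J$. A connected set $X\subseteq V^*$ is *free* if it has no hedge and, under Option 2, no two of its nodes share a parent in $Z$.

**Definition 1.** The *dropout width* $W$ is the largest level at which some district is not free. If there is no such level, set $W=2$.

If links are read as hidden common causes, freeness of all districts is the identification criterion of [6], [7] under Option 1. Option 2 adds the analogue of the recanting-district condition of [8]. Our proofs do not rely on those theorems.

Only the $O(d^2)$ intersection sizes need to be tried as levels, and Step 3 in the proof of Theorem 1 finds a hedge if one exists. Thus $W$ is computable in polynomial time.

### C. Confidence Intervals from Small Tests

Call $T$ *small* if $|S_T|\le W$. A *feature* is a $\pm1$-valued function of $s_T$ for a small $T$.

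A *test* $\tau$ is a function computed by a circuit. Each gate is a feature, or the product, average or clipped sum of two earlier gates, where clipping is to $[-1,1]$. Let $|\tau|$ be the least number of gates needed. For a signed measure $Q$ define

$$\|Q\|=\sup_\tau\frac{\left|\sum_sQ(s)\tau(s)\right|}{|\tau|}.$$

Let $\hat P$ be the weighted empirical measure. For a failure probability $\beta$, put

$$\delta=B\left(3\sqrt{\frac{W+d+\ln(1/\beta)}{n}}+2\eta\right)+\delta_\mu. \tag{2}$$

The controller retains every admissible $(P',\mu')$ with $\|P'-\hat P\|\le\delta$ and $\|\mu'_z-\hat\mu_z\|_1\le\delta$ for $z\in Z^*$. It reports the smallest interval $I$ containing their post-dropout values. The retained systems may have very different kernels, but we will show that they nearly agree on $U$.

## IV. Analysis

Throughout, $\kappa$ denotes a constant that depends only on $d$ and may increase from one use to the next.

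### A. Multiplying and Dividing by Unknown Kernels

Consider a finite product probability space with at most $d$ coordinates, together with a nonempty family of small coordinate sets that is closed under subsets. Define features and tests as above, and let $\|g\|=\sup_\tau|\mathbb E[g\tau]|/|\tau|$.

A *slice* of a function is obtained by fixing some of its coordinates, possibly none. Slicing a test does not increase its size. Note also that a $[-1,1]$-valued function of a small set of coordinates is an average of features.

Let $\mathcal A$ and $\mathcal B$ be lists of at most $d$ coordinate sets each, such that $F\cap F'$ is small whenever $F\in\mathcal A$ and $F'\in\mathcal B$. Let $\mathcal G$ be a finite family of $[-1,1]$-valued functions that contains the features and is closed under slicing. Write $\mathcal H(\mathcal A,\ell)$ for the convex hull of the functions

$$\pm f_1\cdots f_\ell\prod_{F\in\mathcal A}h_F,$$

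where $f_j\in\mathcal G$, $|h_F|\le1$, and $h_F$ depends only on the coordinates in $F$.

**Lemma 1.** Let $g\in\mathcal H(\mathcal A,1)$, $\chi\in\mathcal H(\mathcal B,1)$ and $K=3^d(d+1)$. Some signed product $f$ of $K$ members of $\mathcal G$ satisfies $\mathbb E[gf]\ge|\mathbb E[g\chi]|^{2^d}$.

*Proof.* For a sublist $\mathcal B'$ of $\mathcal B$, let $\alpha(\mathcal B',\ell)\in[0,1]$ be the supremum of $\mathbb E[g\chi']$ over $\chi'\in\mathcal H(\mathcal B',\ell)$. Take $F\in\mathcal B'$ and write a generator of this hull as $h_F\chi_0$. For independent points $\omega,\tilde\omega$, Cauchy–Schwarz gives

$$\mathbb E[gh_F\chi_0]^2\le\mathbb E_{\tilde\omega}\mathbb E_\omega\big[g(\omega)\chi_0(\omega)\,g(\omega_F,\tilde\omega_{F^c})\chi_0(\omega_F,\tilde\omega_{F^c})\big].$$

Fix $\tilde\omega$. Every set in $\mathcal A$ meets $F$ in a small set, so the slice of $g$ lies in $\mathcal H(\emptyset,d+1)$. Both $\chi_0$ and its slice lie in $\mathcal H(\mathcal B'\setminus F,\ell)$. Hence for $\ell\ge d+1$,

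$$\alpha(\mathcal B',\ell)^2\le\alpha(\mathcal B'\setminus F,3\ell).$$

Removing the sets one at a time gives $\alpha(\mathcal B,d+1)^{2^d}\le\alpha(\emptyset,K)$. ∎

**Lemma 2.** Let $g\in\mathcal H(\mathcal A,0)$ and $h\in\mathcal H(\mathcal B,0)$, with $h\ge c>0$. Then

$$\|g\|\ge(\|gh\|/2)^\kappa\qquad\text{and}\qquad\|gh\|\ge(c\|g\|/2)^\kappa .$$

The second inequality permits division by $h$, although $h$ may be far too complex to estimate.

*Proof.* Suppose $\|gh\|>\epsilon$. Some test has $|\mathbb E[gh\tau]|>\epsilon|\tau|$, and so $|\tau|<1/\epsilon$. Apply Lemma 1 to $\chi=h\tau$, with $\mathcal G$ consisting of the features and the slices of $\tau$. This gives a test of size at most $2K/\epsilon$ whose correlation with $g$ has absolute value at least $\epsilon^{2^d}$. The first inequality follows.

Now suppose $\|g\|>\epsilon$. Choose $\tau$ with $|\tau|<1/\epsilon$ such that $\psi=g\tau$ has $|\mathbb E\psi|>\epsilon$. Put $\zeta=c\epsilon^2/8$, and let $\sigma$ be the largest power of two not exceeding $(\zeta/2)^{2^d}$.

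We construct functions $p_t$ with values in $[-1,1]$, starting from $p_0=0$. Suppose that

$$|\mathbb E[(\psi-p_t)\chi]|>\zeta\quad\text{for }\chi=1\text{ or }\chi=hp_t. \tag{3}$$

Let $\mathcal G$ consist of the features and the slices of $\tau$ and $p_t$. Lemma 1, applied to $(\psi-p_t)/2$, gives a signed product $f_t$ of $K$ such functions with $\mathbb E[(\psi-p_t)f_t]\ge\sigma$. Set

$$p_{t+1}=\operatorname{clip}(p_t+\sigma f_t).$$

Clipping cannot increase the distance to $\psi$, so $\mathbb E(\psi-p_t)^2$ falls by at least $\sigma^2$. After $R\le\sigma^{-2}$ steps we therefore reach a function $p$ for which (3) fails. Then $|\mathbb Ep|\ge\epsilon/2$, and

$$\mathbb E[gh\,\tau p]\ge\mathbb E[hp^2]-\zeta\ge c\epsilon^2/4-\zeta=\zeta .$$

It remains to bound the size of $\tau p$. The construction is a program with $O(|\tau|+R(K+\log(1/\sigma)))$ lines. Each line is a gate or a slice of an earlier line, and at most $KR$ lines are slices.

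Consider the partial assignments that, in each coordinate, use only values occurring in these slices. There are at most $(KR+1)^d$ of them, and they are closed under composition. Compute every line under every such assignment. Feature lines give features, arithmetic lines give arithmetic gates, and slice lines give functions already computed. Hence $|\tau p|\le(2/(c\epsilon))^\kappa$, which proves the second inequality. ∎

### B. Policy Evaluation

**Theorem 1.** Let Assumptions 1–3 hold, and let $\delta$ be as in (2). For every graph, choice of state spaces, dropped set and dropout option, the interval $I$ contains $U$ with probability at least $1-\beta$. Its length is always at most $(2C)^\kappa\delta^{1/\kappa}$.

This gives the upper bound in (1). To compare a finite set $\Phi$ of policies, replace $\beta$ by $\beta/|\Phi|$ and choose the policy with the largest lower endpoint.

*Proof.* There are at most $2^{d+W}$ features, and hence at most $(2^{d+W}+3m^2)^m$ circuits with $m$ gates. With $L=W+d+\ln(1/\beta)$, this is at most $e^{2m^2L}$.

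Before corruption, Hoeffding's inequality shows that the empirical mean of such a circuit errs by more than $mB\sqrt{8L/n}$ with probability at most $2e^{-4m^2L}$. The sum over all circuits and all $m$ is at most $\beta$. Corruption changes each mean by at most $2B\eta$. So the true system is retained with probability at least $1-\beta$.

For the length, we may assume $\delta\le1$. Let $(P,\mu)$ and $(P',\mu')$ now be any two retained systems, so that $\|P-P'\|\le2\delta$. Call a function *negligible* if its norm is at most $(2C)^\kappa\delta^{1/\kappa}$. The number of steps below is bounded in terms of $d$, so $\kappa$ may grow at each one.

We use links at level $W+1$. Thus every district is free, and the scopes of unlinked nodes meet in small sets.

*Step 1: A common product space.* Let $\lambda_v,\lambda_v'$ be the marginals of node $v$ under $P,P'$. Draw $\omega_v=(s_v,s_v')$ from a maximal coupling of these laws, independently over $v$. A coordinate set $T$ is still called small if $|S_T|\le W$. Define

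$$k_v=\frac{P_v(s_v\mid s_{\mathrm{pa}(v)})}{\lambda_v(s_v)},\qquad k_v'=\frac{P'_v(s'_v\mid s'_{\mathrm{pa}(v)})}{\lambda'_v(s'_v)},$$

with $0/0=1$. These lie in $[1/C,C]$ by Assumption 1, and each has mean one over $\omega_v$. Write $k_X=\prod_{v\in X}k_v$, and call $X$ *stable* if $k_X-k_X'$ is negligible.

If $\{v\}$ is small, testing with a single feature gives $\|\lambda_v-\lambda'_v\|_1\le2\delta$. Hence $s_v=s_v'$ except with probability $\delta$. A test on the product space reads only such coordinates, and its restriction to $s=s'$ is a test on $S_V$. Therefore

$$\|k_V-k_V'\|\le2\delta+4dC^d\delta,$$

and $V$ is stable.

*Step 2: Three rules.*

(a) *If $X$ is stable and $v\in X$ has no child in $X$, then $X\setminus v$ is stable.* Averaging $k_X-k'_X$ over $\omega_v$ gives $k_{X\setminus v}-k'_{X\setminus v}$. The correlation of the latter with a test is thus an average of correlations of the former with slices of that test.

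(b) *If $X,Y$ are disjoint stable sets with no link between them, then $X\cup Y$ is stable.* We have

$$k_{X\cup Y}-k'_{X\cup Y}=(k_X-k_X')k_Y+k_X'(k_Y-k_Y'). \tag{4}$$

After scaling by $2$ and powers of $C$, Lemma 2 applies to each product, with the scopes of $X$ and $Y$ as the two lists and $c=C^{-2d}$. Its first inequality makes both terms negligible.

(c) *Every component of a stable set is stable.* Use induction on the size of the set. Let $v$ be its last node in a topological order, let $X$ be the component containing $v$, and let $Y$ be the rest.

The components of $Y$ remain components after $v$ is deleted. They are stable by (a) and induction, so $Y$ is stable by (b). The left side and the last term of (4) are then negligible, and so is $(k_X-k_X')k_Y$. The second inequality of Lemma 2 shows that $X$ is stable.

*Step 3: Every district $D$ is stable.* Start with $X=V$. Repeatedly replace $X$ by its component containing $D$, or delete a node of $X\setminus D$ that has no child in $X$. Both moves preserve stability. When neither changes $X$, either $X=D$ or $X$ is a hedge for $D$. Since $D$ is free, $X=D$.

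*Step 4: The post-dropout value.* Form a new product space with one coordinate for each node of $V^*$ and each copy read by $V^*$. A copy of $z$ has the law of $\omega_z$. There are at most $d^2$ coordinates, and a set is small if the product of the corresponding sizes $|S_v|$ is at most $W$.

A free district $D$ reads at most one copy of each dropped node. Fixing all coordinates that $D$ does not read therefore turns a test on the new space into a test on the old one. So $k_D-k_D'$ remains negligible. In the new space, scopes from different districts meet in small sets. The argument of (b) then shows that $k_{V^*}-k'_{V^*}$ is negligible there.

Each $z\in Z^*$ has $|S_z|\le W$. Otherwise $z$ would be linked to a child in some district $D$, and $D\cup\{z\}$ would be a hedge.

Put $\ell_z=\mu_z/\lambda_z$ and $\ell'_z=\mu'_z/\lambda'_z$, which lie in $[0,C]$. The identity $\lambda_z(\ell_z-\ell_z')=\mu_z-\mu_z'+(\lambda_z'-\lambda_z)\ell_z'$ gives $\mathbb E|\ell_z(s_z)-\ell'_z(s'_z)|\le5C\delta$. Finally,

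$$U=\mathbb E\Big[k_{V^*}\,s_y\prod_{\text{copies}}\ell_z\Big].$$

The function $s_y\prod\ell_z$ is a bounded power of $C$ times an average of tests of size $O(d^2)$. Replacing $k_{V^*}$ by $k'_{V^*}$ thus changes the expectation by at most $(2C)^\kappa\delta^{1/\kappa}$. Replacing $s_y$ and the $\ell_z$ by their primed versions costs at most $(2C)^\kappa\delta$ more. The result is $U'$. ∎

### C. A Matching Lower Bound

**Theorem 2.** There are $\epsilon_0,c>0$, depending only on $d$ and $C$, with the following property. For every graph, choice of state spaces, dropped set and dropout option, if $n\le c\max\{\sqrt W,\eta W\}$, then no estimator has error below $\epsilon_0$ with probability $2/3$ for all admissible systems and corruptions.

The proof uses a random table, indexed by the variables two kernels share, as a hidden common cause. It stays hidden until two records read the same entry. We first describe a construction that will also serve for Theorem 3.

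Fix $\theta\in(0,1)$ with $((1+\theta)/(1-\theta))^2\le C$. Each node other than $y$ emits a *key* $u_v$, which is uniform and independent of its parents. Each node also draws a *label* $b_v$, whose conditional probabilities are within factors $1\pm\theta$ of uniform.

Nodes in $V^*$ additionally emit a *relay bit*. Every node of $V^*\setminus y$ picks one child in $V^*$. The relay bit of $v$ is the product of the relay bits of the nodes that picked it, times a fresh sign of mean $\theta f_v$. Here $f_v\in[-1,1]$ is a function of $b_v$ and the labels that $v$ reads from its parents.

The state of $y$ is its relay bit, and we also reveal $b_y$ to the estimator. Unused states have probability zero, kernel rows for unused parent states duplicate other rows, and $\mu_z$ is uniform on the used states. These systems are admissible, and

$$U=\theta^{|V^*|}\,\mathbb E^-\Big[\prod_{v\in V^*}f_v\Big]. \tag{5}$$

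The labels will depend on boundedly many random tables, each having $\Omega(w)$ independent entries indexed by keys. Given the keys, only boundedly many entries are read. Two independent draws of the keys read a common entry with probability $O(1/w)$. Hence the variance of $U$ over the tables is $O(1/w)$.

It therefore suffices to give two priors whose mean values differ by a constant $\Delta$ and whose data laws are within $0.1$ in total variation. For large $w$, Chebyshev's inequality puts $U$ within $\Delta/4$ of its prior mean with probability $0.95$. An estimator with error below $\Delta/4$ with probability $2/3$ would then identify each prior with probability above $0.6$, which is impossible.

*Proof of Theorem 2.* Since $n\ge1$, taking $c$ small makes $W$ large. Work at level $w=W$, and let $D$ be a district that is not free.

Labels are signs, and we write $b_X=\prod_{v\in X}b_v$. Keys take $\lfloor|S_v|/4\rfloor$ values in $V^*\setminus y$, and $\lfloor|S_v|/2\rfloor\ge2$ values outside $V^*$. Set $f_v=b_v$ on $D$ and $f_v=1$ elsewhere, so that $U=\theta^{|V^*|}\mathbb E^-[b_D]$.

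Prior $j\in\{0,1\}$ uses a set $J_j$ and a spanning tree on it. Each tree edge $e$ has a set $T_e$, contained in both endpoint scopes, with $|S_{T_e}|\ge W$. It also has a table $\xi_e$ of independent fair signs indexed by $u_{T_e}$. For $v\in J_j$, the label $b_v$ has conditional mean

$$\theta_j\,b_{I_j(v)}\prod_{e\ni v}\xi_e(u_{T_e}),$$

where $I_j(v)\subseteq\mathrm{pa}(v)$. All other labels are fair. Put $\theta_1=\theta$, $a=\theta^{|J_1|}$ and $\theta_0=a^{1/|D|}$. The remaining choices are as follows.

- *Prior 0.* Take $J_0=D$, a tree of surviving links, and $I_0(v)=\emptyset$. Let $T_e$ be the intersection of the endpoint scopes, with $Z$ removed under Option 2.
- *Prior 1, if $D$ has a hedge.* Take $J_1$ to be the hedge, with a tree of links and the full scope intersections. Each node of $J_1\setminus D$ selects a child in $J_1$, and $I_1(v)$ is the set of nodes that selected $v$.
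- *Prior 1, otherwise.* Option 2 is in force, and two nodes of $D$ share a parent $z\in Z$. Use prior 0, except that $I_1(v)=\{z\}$ for these two nodes.

Given the keys of one record, expand the density of its labels with respect to fair signs, and average over the tables. A term indexed by a nonempty proper subset of $J_j$ vanishes, because some tree edge leaves that subset. In every case $\prod_{v\in J_j}b_vb_{I_j(v)}=b_D$. So the averaged density is $1+ab_D$ under both priors.

Call a record *repeated* if it agrees with an earlier record on $u_{T_e}$ for an edge of either tree. Given all keys, the non-repeated records read disjoint table entries and are independent. After the repeated records are replaced by a fixed dummy record, the data laws under the two priors are identical.

Each table has at least $W/8^d$ entries, so the expected number of repeated records is at most $d8^dn^2/W$. The replacement exceeds the adversary's budget with probability at most

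$$\frac{d8^dn^2}{W\max\{1,\eta n\}},$$

which is at most $0.05$ for small $c$. The corrupted data laws are therefore within $0.1$.

It remains to compare the prior means of $\mathbb E^-[b_D]$. Under prior 0, both ends of each edge still read the same entry, and the mean is $a$. Under prior 1 there are three cases.

1. The hedge meets $Z$. Only proper subsets of the tree occur in the expansion, so the mean is $0$.
2. The hedge avoids $Z$. Then it lies in $V^*$, and a tree edge leaving $D$ cannot be a surviving link. Its two ends therefore read private copies of some dropped key, which agree with probability at most $1/2$. The mean is at most $a/2$.
3. Two nodes read private copies of $b_z$. These are independent fair signs, so the mean is $0$.

By (5), the prior means of $U$ differ by at least $\theta^{2d}/2$. ∎

### D. A Stronger Lower Bound for Clean Data

Without corruption, an estimator can splice together records that share table entries. The next result shows that splicing cannot lower the exponent unless the districts can be cut into free pieces.

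**Definition 2.** Let $W_0\le W$ be the largest level at which some district is not a disjoint union of free sets. If there is no such level, set $W_0=2$.

**Theorem 3.** For each $\zeta\in(0,1)$ there are $\epsilon_1>0$ and $q_0$, depending only on $d,C,\zeta$, with the following property. Suppose $W_0>2$ and $|S_v|\ge q_0$ for all $v\ne y$. Then no estimator using $n\le W_0^{1-\zeta}$ clean records has error below $\epsilon_1$ with probability $2/3$ for all admissible systems.

We have $W_0=W$ if, at level $W$, any linked nodes $v,v'$ have a node $x\in F_v\cap F_{v'}$ that is equal or linked to each of them. Indeed, a free set containing $v$ or $v'$ must contain $x$, since adding $x$ would otherwise give a hedge. Linked nodes therefore cannot lie in disjoint free sets.

This condition holds if each intersection with at least $W$ joint states contains a single node with at least $W$ states. It also holds if the parents of every node are pairwise adjacent in $G$, by taking $x$ to be the last node of the intersection. In these cases Theorems 1 and 3 have matching exponents on clean data, in the limit of small error.

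*Proof.* Work at level $w=W_0$. All levels from $3$ to $q_0$ have the same links, so $w\ge q_0$. Let $D$ be a district that is not a disjoint union of free sets, and put $M=\lceil2/\zeta\rceil$ and $m=d^2M+2$.

Use the construction of Section IV-C with labels in $[m]$ and keys taking $\lfloor|S_v|/(2m)\rfloor$ values. For every $T\subseteq V\setminus y$ with $|S_T|\ge w$, take a table $\xi_T$ with independent uniform entries in $[L]$. The integer $L$ is chosen below. Draw $b_v$ from an array

$$Q_v\big(\,\cdot\mid b_{\mathrm{pa}(v)},(\xi_T(u_T))_{T\subseteq F_v}\big).$$

Join two records if they agree on the index of any table. Given one record, another is joined to it with probability $O(1/w)$. Counting spanning trees, a connected group of $M+1$ records exists with probability $O(n^{M+1}w^{-M})=O(1/w)$. It suffices to find two arrays that give the same law to every group of at most $M$ records, but different mean values.

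*Step 1: Diagrams.* A *diagram* $\Gamma$ is a product of terms $Q_v(b\mid\mathbf b,(x_T)_T)$. The output $b$ and parent labels $\mathbf b$ are fixed. Each slot $x_T$ holds a variable of type $T$, which may be shared between terms. We identify diagrams that differ by renaming variables.

The *value* $t(\Gamma)$ is the average of this product over independent uniform variables in $[L]$. It factors over the components formed by shared variables. Given the keys, each probability for the labels of a group is the value of a diagram with at most $dM$ terms.

Call a diagram *visible* if its terms can be partitioned into blocks with three properties:

- The nodes in a block are distinct and form a connected set with no hedge.
- The labels in a block come from a single assignment in $[m]^V$.
- Within a block, slots of the same type hold the same variable.

The diagrams of groups are visible, with one block for each component of $V$ in each record. Components of visible diagrams are also visible.

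For a diagram with at most $dM$ terms, let $b^\circ\ge2$ be the largest label that is not used as a parent label. Call such a diagram *standard* if it is connected and has no output equal to $b^\circ$.

*Step 2: The value of a visible diagram with at most $dM$ terms is a polynomial in visible standard values.* Use induction on the number of terms, and then on the number of outputs equal to $b^\circ$. Disconnected diagrams factor. If a term for node $v$ has output $b^\circ$, then $v$ has no child in its block $X$. Substitute

$$Q_v(b^\circ\mid\cdot)=1-\sum_{b\ne b^\circ}Q_v(b\mid\cdot). \tag{6}$$

Changing this output preserves visibility.

Deleting the term also preserves visibility. To see this, suppose a component $X'$ of $X\setminus v$ had a hedge $J$. Then $J\subseteq X$, since otherwise $J\cup X$ would be a hedge for $X$. Also $v\notin J$, since $v$ has no child in $X$. Thus $J$ is a connected subset of $X\setminus v$ strictly containing $X'$, a contradiction. So the components of $X\setminus v$ serve as new blocks.

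*Step 3: For some $L$, the standard values are algebraically independent.* Call a connected diagram with at most $dM$ terms *basic* if no output equals $m$. Swapping the outputs $m$ and $b^\circ$ is a bijection between basic and standard diagrams. By (6), every basic value is a polynomial in standard values. It therefore suffices to prove independence of the basic values.

The entries of $Q$ with output below $m$ are independent indeterminates. A polynomial relation among basic values is a linear relation among the values of distinct disjoint unions of basic diagrams. Choose a union in the relation with the most variables. If $L$ is large enough, assign distinct values to these variables. The resulting monomial in the entries of $Q$ determines that union and arises from no other union in the relation. Hence each fixed nonzero relation fails for large $L$.

The relations valid for a given $L$ form a prime ideal $\mathcal I_L$ in a fixed polynomial ring. Duplicating the elements of $[L]$ shows that $\mathcal I_{2L}\subseteq\mathcal I_L$. A descending chain of prime ideals in this ring stabilizes, and $\bigcap_j\mathcal I_{2^j}=0$. So $\mathcal I_L=0$ for some $L$.

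By the Jacobian criterion, the map from arrays to standard values has a surjective derivative outside a proper algebraic set. This holds in particular at some array whose entries lie strictly between $(1-\theta)/m$ and $(1+\theta)/m$. Near that array, any one standard value can be increased while all the others stay fixed.

*Step 4: Changing an invisible value.* Prescribe the label $1$ for all nodes of $V^*$. Under Option 1, prescribe the label $1$ for all copies. Under Option 2, prescribe distinct labels for the copies of each dropped node. Let $f_v$ indicate that $b_v$ and the labels read by $v$ are the prescribed ones.

Let $\Gamma^*$ be the post-dropout diagram of $D$ with these labels, when the copies of each dropped key are distinct. It is connected and all its outputs are $1$, so it is standard. It is not visible, because its blocks would partition $D$ into free sets.

Choose two arrays whose standard values differ only in $t(\Gamma^*)$. By Step 2, they give the same law to every group of at most $M$ records.

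By (5), the prior mean of $U$ is a positive constant times an average, over keys, of diagram values with all outputs equal to $1$. Each is a product of positive standard values, so none decreases when $t(\Gamma^*)$ increases. For large $q_0$, the copies of each key are distinct with probability at least $1/2$, and then $t(\Gamma^*)$ is a factor.

The prior means therefore differ by a positive amount. This amount depends only on $C$, $\zeta$, the graph, the dropped set, the option and the family of table index sets. For fixed $d$, the last four have finitely many possibilities. Taking the least gap, and then $q_0$ large, completes the proof. ∎

## V. Examples

### A. One Dropped Node

Take Option 1 with $Z=\{z\}$ and $V^*=V\setminus z$. A hedge for a district must contain $z$ and one of its children. Conversely, a simple path of links from $z$ to a child lies, apart from $z$, in one district $D$, and then $D\cup\{z\}$ is a hedge. If $z$ has a child, it follows that

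$$W=\max_{v_0=z,\,v_1,\dots,v_k}\ \min_{0\le j<k}\big|S_{F_{v_j}\cap F_{v_{j+1}}}\big|,$$

where the maximum is over sequences of distinct nodes ending at a child of $z$. The width is thus the solution of a widest-path problem.

### B. Fully Connected Agents

Let $N\ge3$ agents with $q$ states each read the whole previous state, as in [1]. Let $y$ read the survivors at a time $H\ge2$.

Scopes from different times share at most one node. Above level $q$, links therefore stay within one time step, and there are no hedges. At level $q$, a dropped node is linked to its children, which gives a hedge. Under Option 2, two survivors at time 2 share a dropped parent, and their link survives exactly up to level $q^{N-1}$. Hence

$$W=q\ \text{ under Option 1},\qquad W=q^{N-1}\ \text{ under Option 2}.$$

In both cases each transition table has $q^N$ rows. The corresponding lower bounds allow the kernels to vary with time.

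Under Option 1, a direct argument gives explicit constants for the time-homogeneous discounted model. Suppose each agent's transition probabilities vary by a factor of at most $C$ across states and actions, and let $\mu$ satisfy Assumption 2. Agent $N$ is dropped from time 1, and

$$U=\sum_{t\ge1}\gamma^{t-1}\mathbb E^-[\bar r_t],\qquad 0\le\bar r_t\le r_{\max},$$

where the reward is a known function of the survivors' states and actions.

Let $\Pi$ be the pre-dropout law of the states at times 1 and 2 under the factored target policy. Let $B$ bound the two-step importance ratio. Construct $I$ as before, but require only that the mean of every product of one-node features be within $\delta$ of its empirical value, where now

$$\delta=2B\sqrt{\frac{\sum_i|S_i|+\ln(2/\beta)}{n}}+2B\eta+\delta_\mu .$$

**Theorem 4.** This interval contains $U$ with probability at least $1-\beta$, and its length is at most

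$$\frac{4r_{\max}C^N\sqrt{N\delta}}{(1-\gamma)^2}.$$

The number of trajectories needed is linear in $\sum_i|S_i|$, and only two steps of each are used.

*Proof.* There are at most $2^{2\sum_i|S_i|}$ product tests, so coverage follows from Hoeffding's inequality.

Take two retained models, and put $\varepsilon=2\delta$ and $\Lambda=C^N$. We may assume $\Lambda^2N\varepsilon\le1$, since the bound is otherwise trivial. Their time-1 laws are products $\nu,\nu'$ with $\|\nu_i-\nu_i'\|_1\le\varepsilon$. Let $\mathsf K,\mathsf K'$ be their kernels from the full state to the survivors' next state. Let $d_t,d_t'$ be the post-dropout laws of the survivors at time $t$.

The law $\sigma=d_t\otimes\mu$ is a mixture of product laws whose factors are at most $C\nu_i$. Hence $h=\sigma/\nu$, taken as zero where $\nu$ vanishes, is $\Lambda$ times an average of product tests.

Put $p=\sigma\mathsf K$ and $p'=(h\nu')\mathsf K'$. We have $\|h\nu'-\sigma\|_1\le\Lambda N\varepsilon\le1$, so $p'$ has mass at most two. For each product test $f$,

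$$|(p-p')f|=|(\Pi-\Pi')(h\otimes f)|\le\Lambda\varepsilon.$$

The measure $\bar\nu=\prod_{i<N}\max(\nu_i,\nu_i')$ also has mass at most two. The function $(p-p')/\bar\nu$ is a combination of product tests whose absolute coefficients sum to at most $3\Lambda$. By Cauchy–Schwarz,

$$\|p-p'\|_1^2\le2\sum\frac{(p-p')^2}{\bar\nu}\le6\Lambda^2\varepsilon .$$

Consequently,

$$\|d_{t+1}-d'_{t+1}\|_1\le\|d_t-d_t'\|_1+\varepsilon+\Lambda N\varepsilon+\Lambda\sqrt{6\varepsilon}.$$

Since $\|d_1-d'_1\|_1\le N\varepsilon$, this gives $\|d_t-d_t'\|_1\le5t\Lambda\sqrt{N\varepsilon}$. Multiplying by $\gamma^{t-1}r_{\max}/2$ and summing over $t$ proves the bound. ∎

### C. A Graph Where Clean Data Help

The clean-data bound $\sqrt W$ cannot be improved for all graphs. Take Option 2 and two roots with $q$ states each. Write $x$ for their joint state and $\lambda=\lambda_1\otimes\lambda_2$ for its law. A third root $z$ is dropped. Nodes $v,v'$ read all three roots, and $y$ reads $v$ and $v'$. If $z,v,v'$ have four states each, then $W=q^2$.

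For independent records $s,s'$, put $r(s,s')=\ell_z(s_z)\ell_z(s_z')\,\mathbb E[s_y\mid s_v,s'_{v'}]$, where $\ell_z=\mu_z/\lambda_z$. Then

$$U=\sum_x\lambda(x)\,\mathbb E[r\mid x(s)=x(s')=x].$$

The function $r$ is bounded by $C^2$ and is built from tables of constant size. By Assumption 1, $O(1)$ records estimate it to any fixed mean accuracy.

From $n\ge q$ records, form the add-one estimates $\hat\lambda_i$ and put $\hat\lambda=\hat\lambda_1\otimes\hat\lambda_2$. Binomial inverse moments give, at every state, $\mathbb E[\lambda_i/\hat\lambda_i]\le1+q/n$ and $\mathbb E[(\lambda_i/\hat\lambda_i)^2]\le8$. In particular, $\chi^2=\sum\lambda^2/\hat\lambda-1$ has mean at most $3q/n$.

Now average $r(s,s')\mathbf 1\{x(s)=x(s')\}/\hat\lambda(x(s))$ over all pairs from two further batches of $n$ records. Given $\hat\lambda$, the bias is at most $C^2(\chi^2+\sqrt{\chi^2})$, and the variance is at most

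$$C^4\Big(n^{-2}\sum\lambda^2/\hat\lambda^2+2n^{-1}\sum\lambda^3/\hat\lambda^2\Big).$$

This has mean $O(q^2/n^2+1/n)$. Thus $O(q)=O(\sqrt W)$ clean records suffice at any fixed accuracy, whereas Theorem 2 requires $\Omega(q^2)$ under corruption.

## VI. Conclusion

Under bounded influence, a graphical width determines how the cost of post-dropout evaluation depends on the state-space sizes. On every graph, the characterization is exact up to constants for estimators that tolerate a little corruption. For clean data it is exact up to a square, and the exponents match when $W_0=W$. The goal posed in [1] is therefore achievable in many systems whose kernels cannot be learned.

Three questions remain open. We have not determined the clean-data exponent in general when $W_0<W$. The exponent $\kappa$ grows quickly with the size of the graph and has not been optimized. Finally, although $W$ is easy to compute, we give no efficient algorithm for the endpoints of the interval.
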